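# Lossless Policy Sharing in Homogeneous Markov Games with ½ log log N Bits per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in cooperative multi-agent reinforcement learning usually share one policy. Chen, Li and Zhang (2022) justified this by a theorem stating that sharing loses nothing in homogeneous Markov games. That statement fails when agents with equal local states must act differently. We determine exactly when it holds, how much can be lost otherwise, and how much communication restores it in every homogeneous game. For $N$ agents with local state space $\mathcal X$ and a fixed number $k$ of actions, exact optimality requires
$$\max\{\tfrac12\log_2\log_2N,\ \log_2\min(|\mathcal X|,N)\}+O(1)$$
anonymous broadcast bits per agent per step in expectation, and this many suffice. For fixed $\mathcal X$, this is exponentially less than the cost of random identifiers, the existing remedy. The result follows from a sharp threshold at $2^RL=(k-1)\log_kN$, where $R$ is the number of rounds and $L$ is the number of message strings available to an agent.

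## 1 Introduction

Policy sharing keeps the size of a multi-agent controller independent of the number of agents and lets the agents pool their experience. It also restricts the joint policy, which can be costly in general Markov games (MGs) (Kuba et al., 2021). Chen et al. (2022) introduced homogeneous MGs, whose dynamics, rewards and observations respect permutations of the agents. Their Theorem 1 asserts that a shared policy is optimal in every such game.

However, agents in the same local state see the same observation, so a shared policy gives them the same action distribution. If the task requires them to split up, optimality is lost, and the assertion is false without a further hypothesis. Such ties occur in every state once agents outnumber local states. A known remedy is to broadcast random identifiers and rank them (Case et al., 2005; Patil et al., 2026). Distinct identifiers take at least $\log_2N$ bits each.

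In this paper, we show that far less is needed, because the agents only have to form groups whose sizes add up to the right totals. We make three contributions:

1. a necessary and sufficient condition for lossless sharing without communication, and an exact formula for the worst-case loss (Theorem 1);
2. a sharp threshold, in rounds and message size, between almost total loss and vanishing loss (Theorem 2);
3. exact optimality of sharing in all homogeneous MGs, at a communication cost that is optimal up to an additive constant (Theorem 3).

The first is elementary. The other two are the main results.

## 2 Related Work

**Policy sharing and symmetry.** Zinkevich and Balch (2001) show that symmetric decision processes have symmetric optimal values and policies. A symmetric joint policy need not factor over the agents, and examples where identical independent policies are suboptimal are well known (Emmons et al., 2022; Fu et al., 2022). Sanjari et al. (2024) prove optimality of symmetric independent policies in the infinite-population limit of mean-field teams. We treat finite populations and assume no continuity of rewards or transitions.

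**Symmetry breaking by communication.** The closest work is Patil et al. (2026), who build on Case et al. (2005). At each step, every agent broadcasts a random number and the agents use the resulting order. We use the same anonymous broadcast model, which is also the blackboard model of Fraigniaud et al. (2021). Our protocol avoids ordering the agents, and our lower bounds cover every protocol in the model.

**Load balancing and number partitioning.** Our protocol borrows two ideas. First, random migration reduces an imbalance $d$ to about $\sqrt d$ in one round. This gives doubly logarithmic balancing times (Even-Dar and Mansour, 2005; Berenbrink et al., 2007). Berenbrink et al. and Lenzen et al. (2019) also prove doubly logarithmic lower bounds, for a particular protocol and a restricted class of protocols respectively. Second, random integers admit perfect partitions near the counting limit (Borgs et al., 2001; for several parts see Bauke et al., 2003, and Pittel, 2022). Lemma 4 is a covering version of this phenomenon, and it uses the random translation argument of Erdős and Rényi (1965). For fixed $\mathcal X$, either idea used alone leads to about $\log_2\log_2N$ bits. We show that combining them halves this number and that no protocol does better.

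## 3 Homogeneous Markov Game

Consider a cooperative MG with $N\ge2$ agents. Each has action set $[k]=\{1,\dots,k\}$, $k\ge2$, and a finite or countable local state space $\mathcal X$. The state space $\mathcal S\subseteq\mathcal X^N$ is closed under permutations of the agents. The transition function is $P$, the team reward is $r(s,a)\in[0,1]$, and the discount factor is $\gamma\in[0,1)$. Let $V^*$ and $Q^*$ be the optimal value functions over all joint policies.

Write $[s]$ for the multiset of local states $s^i$, and $[s,a]$ for the multiset of pairs $(s^i,a^i)$. The states with a given $[s]$ form an *orbit*. The agents with a given local state form a *class*.

### 3.1 Homogeneous MG: definition, loss from sharing, and examples

**Definition 1 (Homogeneous Markov game).** The game is *homogeneous* if

1. $P(Ms'\mid Ms,Ma)=P(s'\mid s,a)$ and $r(Ms,Ma)=r(s,a)$ for every permutation $M$ of the agents;
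2. agent $i$ observes $o^i(s)=(s^i,[s])$.

Chen et al. take $\mathcal S=\mathcal X^N$ and require bijective, permutation preserving observations. For $N=2$, these are a common recoding of ours. For $N\ge3$, swapping two agents other than $i$ leaves $o^i$ unchanged, so bijectivity forces $|\mathcal X|=1$. Definition 1 therefore includes their observation model, and it allows nontrivial state spaces for every $N$.

**Definition 2 (Shared policy).** A *format* is a list $\mathbf L=(L_1,\dots,L_R)$ of integers $L_\ell\ge2$, where $R\ge0$. Put $L=\prod_\ell L_\ell$. Each time step begins with $R$ rounds. In round $\ell$, every agent broadcasts a symbol from $\{0,\dots,L_\ell-1\}$.

An agent's *tag* is the string it has sent so far in this time step. Its *label* is its local state together with its tag. The *board* is the multiset of all labels. Under a *shared policy*, agents draw each symbol, and finally their actions, independently. The distribution used is a common function of the agent's own label and the current board.

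The empty format, with $R=0$ and $L=1$, gives the shared policies of Chen et al. Define the worst-case loss
$$\Delta_{\mathbf L}=\sup_{\text{homogeneous MGs on }\mathcal S}\ \ \inf_{\pi\text{ shared, of format }\mathbf L}\ \ \sup_s\,\big(V^*(s)-V^\pi(s)\big).$$
A joint action $a'$ *realizes* $(s,a)$ if $[s,a']=[s,a]$. Let $p_{\mathbf L}(s,a)$ be the largest probability with which a shared policy of format $\mathbf L$ realizes $(s,a)$ in state $s$. It is attained, by compactness. Put $p_{\mathbf L}=\inf_{s,a}p_{\mathbf L}(s,a)$.

**Theorem 1.**

(i) *A homogeneous MG has a shared policy without communication that is optimal at every state if and only if, for every $s$, some maximizer of $Q^*(s,\cdot)$ is constant on each class.*

(ii) *If $\mathcal S$ has at least two orbits, then for every format*
$$\Delta_{\mathbf L}=\frac{1-p_{\mathbf L}}{(1-\gamma)(1-\gamma p_{\mathbf L})}.$$

(iii) *Without communication, $p_{\mathbf L}=\min_s\prod_x\psi(n_x(s))$. Here $n_x(s)$ is the number of agents in local state $x$, and*
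$$\psi(n)=\frac{n!}{n^n}\prod_{\alpha=1}^k\frac{m_\alpha^{m_\alpha}}{m_\alpha!}\qquad(0^0=1),$$
*where the integers $m_1,\dots,m_k\ge0$ sum to $n$ and differ by at most one.*

The proof is in Appendix A.

**Example: navigation with exclusion.** Suppose agents move on a graph and each vertex holds at most one agent. All classes are singletons, so part (i) gives the conclusion of Chen et al. for every $N$.

**Non-Example: the XOR game.** Take two agents, one state and two actions, with reward 1 exactly when the actions differ (Fu et al., 2022). This game satisfies all conditions of Chen et al. A shared policy that plays action 1 with probability $q$ earns $2q(1-q)\le1/2$ per step, while the optimum is 1. Their proof assumes that some optimal product policy commutes with permutations, and that step fails here.

### 3.2 Communication for lossless policy sharing

From now on, let $\mathcal S=\mathcal X^N$ with $|\mathcal X|\ge2$, and put
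$$\Lambda=(k-1)\log_kN,\qquad \kappa=\min\{|\mathcal X|,N\}.$$

**Theorem 2.** *For every $k\ge2$ and $\eta\in(0,1)$ there are constants $c,C>0$, depending only on $k$ and $\eta$, such that the following hold.*

(i) *If $2^RL\le(1-\eta)\Lambda$, then $p_{\mathbf L}\le Ce^{-c\sqrt{\ln N}}$.*

(ii) *If $2^RL\ge(1+\eta)\Lambda$, $R\ge1$ and $L_1\ge C$, then $p_{\mathbf L}\ge1-C\kappa/L$.*

(iii) *For every format, $p_{\mathbf L}\le e^{-\kappa/(6L)}$.*

By Theorem 1(ii), the worst-case loss below the threshold is $(1-o(1))/(1-\gamma)$, almost the whole value range. Under the conditions of (ii), it is $\Theta(\min\{1,\kappa/L\})$ for fixed $k,\eta,\gamma$. For fixed $\mathcal X$ and a single round, the critical alphabet size is therefore $\frac{k-1}{2}\log_kN$.

Part (iii) shows that no fixed format is exactly lossless, so we let the agents decide when to stop. An *adaptive shared policy* uses rounds in which every agent sends one bit. It moves on to the actions when a stopping rule, which is a function of the board, says so. Its *cost* is the supremum over states of the expected number of rounds. Let $b^*$ be the infimum of all $b$ such that every homogeneous MG on $\mathcal X^N$ has an adaptive shared policy $\pi$ of cost at most $b$ with $V^\pi=V^*$.

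**Theorem 3.** *There is a constant $C_k$, depending only on $k$, such that for all $N$, $\mathcal X$ and $\gamma$,*
$$\Big|\,b^*-\max\big\{\tfrac12\log_2\log_2N,\ \log_2\kappa\big\}\Big|\le C_k .$$

Theorems 2 and 3 are proved in Appendices C and D. Table 1 compares the guarantees.

*Table 1: Policy sharing in homogeneous MGs, for fixed $k$, $\mathcal X$ and $\gamma$.*

| Method | Bits per agent per step | Worst-case loss |
|---|---|---|
| No communication | 0 | $(1-o(1))/(1-\gamma)$ |
| Ranked random identifiers | at least $\log_2N$ | 0 if all are distinct |
| One round (Theorem 2) | $\log_2\log_2N+O(1)$, optimal | $\Theta(1/\log N)$ |
| Adaptive (Theorem 3) | $\frac12\log_2\log_2N+O(1)$ expected, optimal | 0 |

## 4 Symmetry-Breaking Algorithm

We now describe the protocol behind Theorem 2(ii). Each class runs it separately. Consider a class of $n\le N$ agents, of whom exactly $m_\alpha$ should play action $\alpha$. Renumber the actions so that $m_k$ is largest.

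Call the class *resolved* if some map from tags to actions produces the counts $m_1,\dots,m_k$. This can be read from the board. In a resolved class, all agents apply the lexicographically first such map. It therefore suffices to resolve every class.

### 4.1 An efficient digit system

There are $k^t$ ways to assign $t$ groups to actions, and there are $k-1$ counts to control. The following lemma, proved in Appendix B, gives group sizes that nearly attain this counting limit.

**Lemma 4.** *For every $k\ge2$ and $\eta>0$, there are integers $t\ge1$, $B\ge2$ and $\bar g,g_1,\dots,g_t\ge0$ such that*
$$t\le(1+\eta/2)(k-1)\log_kB$$
*and, for every $z\in\{-B,\dots,B\}^{k-1}$, some map $f_z:[t]\to[k]$ satisfies*
$$\sum_{h:\,f_z(h)=\alpha}g_h=\bar g+z_\alpha\qquad\text{for all }\alpha<k.$$

### 4.2 Pools, digit groups, and spares

Put $\sigma=\lfloor L^{1/12}\rfloor$. In a *small* class, with $n\le\sigma^3$, every agent sends uniform symbols. For a *large* class, with $n>\sigma^3$, define
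$$H=\{\alpha<k:m_\alpha\ge\sigma^2\},\qquad J=\lceil2^{-R}\log_BN\rceil,\qquad\lambda_j=\sigma B^j,$$
$$H_j=\{\alpha\in H:\lambda_j\le\sqrt{\sigma m_\alpha}\}\quad(0\le j<J),\qquad \mu_\alpha=m_\alpha-\sigma-\bar g\sum_{j:\,\alpha\in H_j}\lambda_j\quad(\alpha\in H).$$

**Groups.** Each agent independently joins one of the following groups. It joins a group of expected size $\mu$ with probability $\mu/n$.

- For each $\alpha\in H$, there is a *pool* $U_\alpha$ of expected size $\mu_\alpha$. Its members have provisional action $\alpha$.
- For each $j$ with $H_j\ne\emptyset$ and each $h\in[t]$, there is a *digit group* $(j,h)$ of expected size $\lambda_jg_h$.
- There is one group of *spares*, of expected size $3k\sigma^2$.
- The remaining probability is divided equally among pools $U'_1,\dots,U'_{k-1}$. Their members have provisional action $k$.

**Tags.** Each pool has its own first symbol. Among the full tags that start with other symbols, one is reserved for each digit group and $\sigma^3$ more for the spares. Each spare picks one of its $\sigma^3$ tags uniformly.

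Digit agents and spares spell out their tags over the $R$ rounds. This fits Definition 2, since each symbol can be drawn from its conditional law given the symbols already sent.

**Migration.** For $\alpha\in H$, let $\epsilon_\alpha$ be the number of pool agents with provisional action $\alpha$, minus $\mu_\alpha$. In each round $\ell\ge2$, pool agents act as follows.

- If $\epsilon_\alpha>0$ and $u$ members of $U_\alpha$ have not yet moved, each of them sends 1 with probability $\min\{1,\epsilon_\alpha/u\}$. Those who do so move to provisional action $k$.
- If $\epsilon_\alpha<0$, the unmoved members of $U'_\alpha$ do the same with $|\epsilon_\alpha|$. Those who send 1 move to provisional action $\alpha$.
- In all other cases, a pool agent sends 0.

Migration reduces the errors to at most $\sigma N^{2^{-R}}$. The digit groups then remove a factor $B$ per scale, and spares with unique tags fill the last gaps. Appendix C.2 proves these claims.

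## 5 Conclusion

We determined when policy sharing is lossless in homogeneous MGs and, up to an additive constant, how many bits per agent make it lossless in all of them. Like the theorem of Chen et al., our results concern the existence of optimal shared policies and do not address learning them. The constants depend on $k$, and we count the bits each agent sends rather than the size of the board it reads. The optimal dependence on a growing action set remains open.

## Appendix A. Proof of Theorem 1

The Bellman operator commutes with permutations, so $Q^*(s,a)$ depends only on $[s,a]$. The board always determines $[s]$, so a shared policy can be specified separately on each orbit.

**(i)** Suppose the stated maximizers exist. Choose one state in each orbit, together with such a maximizer. Let an agent with local state $x$ play the action that this maximizer gives to the class of $x$. This shared policy is greedy for $Q^*$, and hence optimal.

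Conversely, suppose $V^\pi=V^*$. Then every joint action in the support of $\pi(\cdot\mid s)$ maximizes $Q^*(s,\cdot)$. This support is a product of sets that coincide within each class. It therefore contains a joint action that is constant on each class.

**(ii)** Write $p=p_{\mathbf L}$. Choose a shared policy $\pi$ that, on each orbit, realizes an optimal joint action with probability at least $p$. Let $\delta=\sup_s(V^*(s)-V^\pi(s))$. Since $Q^\pi\ge\max\{0,Q^*-\gamma\delta\}$, we have $V^\pi(s)\ge p(V^*(s)-\gamma\delta)$. Thus
$$\delta\le\frac{1-p}{1-\gamma}+\gamma p\delta,$$
which gives the upper bound.

For the lower bound, fix $(s,a)$ and define a homogeneous game $G_{s,a}$. In a state $s'$ in the orbit of $s$, an action $a'$ with $[s',a']=[s,a]$ earns 1 and leaves the state unchanged. Any other action there earns 0 and leads to a uniform state of a fixed second orbit. States outside the orbit of $s$ are absorbing and earn 0.

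Then $V^*(s)=1/(1-\gamma)$. A shared policy that realizes $(s,a)$ with probability $q\le p_{\mathbf L}(s,a)$ has value $q/(1-\gamma q)$ at $s$. Subtract, and take the supremum over $(s,a)$.

**(iii)** The action counts of different classes are independent multinomials. In a class of size $n$, the probability of counts $m$ is maximized by the action distribution $m/n$. The maximum is $\frac{n!}{n^n}\prod_\alpha m_\alpha^{m_\alpha}/m_\alpha!$. The sequence $j^j/j!$ has increasing successive ratios, so this expression is smallest when the counts differ by at most one. ∎

## Appendix B. Proof of Lemma 4

Let $v$ be a large integer. Put $t_0=k(k-1)v$ and $q=k^{kv}$, so that $q^{k-1}=k^{t_0}$. For a list of weights $g$ and a map $f$ from its indices to $[k]$, write
$$\Sigma(g,f)=\Big(\sum_{h:f(h)=\alpha}g_h\Big)_{\alpha<k}.$$
Say that $g$ *covers* $y\in\mathbb Z_q^{k-1}$ if $\Sigma(g,f)\equiv y\pmod q$ for some $f$. Implicit constants below depend only on $k$, and $\mathbf e_\alpha$ denotes a unit vector.

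**Covering many residues.** Draw $g$ uniformly from $\{0,\dots,q-1\}^{t_0}$. Independently, draw two independent uniform maps $f,f'$ among those that take each value $t_0/k$ times. The congruence $\Sigma(g,f)\equiv\Sigma(g,f')$ is equivalent to
$$\sum_hg_h(\mathbf e_{f(h)}-\mathbf e_{f'(h)})\equiv0\quad\text{in }\mathbb Z_q^k.$$
Suppose the multigraph on $[k]$ with edges $\{f(h),f'(h)\}$ has $d$ components. Given the weights outside a spanning forest, removing leaves shows that at most one choice of the $k-d$ forest weights solves the congruence. Its conditional probability is therefore at most $q^{-(k-d)}$.

Fix a partition of $[k]$ into blocks of sizes $k_1,\dots,k_d$. For these to be the components, $f'(h)$ must lie in the block of $f(h)$ for every $h$. The probability of this is the reciprocal of
$$\frac{t_0!}{\prod_i(t_0k_i/k)!}\ge(t_0+1)^{-k}e^{t_0\mathsf H},\qquad\mathsf H=\ln k-\frac1k\sum_ik_i\ln k_i .$$
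The inequality is the standard bound on the size of a type class (Cover and Thomas, 2006, Theorem 11.1.3).

By convexity, $x\ln x\le\frac{x-1}{k-1}k\ln k$ on $[1,k]$. Hence $\mathsf H\ge\frac{d-1}{k-1}\ln k$, that is, $e^{t_0\mathsf H}\ge q^{d-1}$. There are at most $k^k$ partitions, so
$$\Pr[\Sigma(g,f)\equiv\Sigma(g,f')]\le\delta^{-1}q^{-(k-1)},\qquad\delta=(k(t_0+1))^{-k}.$$
Fix a list $g$ whose conditional collision probability obeys this bound. By Cauchy–Schwarz, it covers at least a fraction $\delta$ of $\mathbb Z_q^{k-1}$.

**Covering all residues.** Let $Y$ be the uncovered set. Append $k-1$ weights $z_1,\dots,z_{k-1}\in\{0,\dots,q-1\}$. We may send all of them to $k$, or send each $z_\alpha$ to $\alpha$. So the new uncovered set lies in $Y\cap(Y+z)$.

For uniform $z$, the expected density of this intersection is the square of the density of $Y$. Some $z$ does at least as well. After $j$ such steps, the uncovered density is at most $\exp(-\delta2^j)$, which is below $k^{-t_0}$ for some $j=O(\log t_0)$. We obtain $t_1=t_0+O(\log t_0)$ weights in $[0,q)$ that cover every residue.

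**From residues to integers.** For each $\alpha<k$, append a copy of the weights $q2^i$, $0\le i\le\log_2t_1$. Let $y$ be an integer vector in $[t_1q,(t_1+1)q)^{k-1}$. Assign the first $t_1$ weights so that their sums satisfy $\Sigma\equiv y$. Each $(y_\alpha-\Sigma_\alpha)/q$ is then an integer in $[0,t_1]$. Its binary expansion specifies which weights of the copy for $\alpha$ to send to $\alpha$. Send the others to $k$. This represents $y$ exactly.

Take $B=\lfloor(q-1)/2\rfloor$ and $\bar g=t_1q+B$. The total number of weights is $t=t_0+O(\log t_0)$, while $(k-1)\log_kB=t_0-O(1)$. The required inequality holds for large $v$. ∎

## Appendix C. Proof of Theorem 2

Constants $c,C>0$ depend only on $k$ and $\eta$, and may change between occurrences.

### C.1 Below the threshold

We measure the error in the action counts by a potential. We show that one round can do little more than take its square root, and then take a union bound over all maps from tags to actions. We may assume $N\ge k$, by enlarging $C$.

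**The potential.** Let $E$ be the set of ordered pairs of distinct actions, viewed as edges on $[k]$. For $y\in\mathbb Z^E$, put
$$\partial y=\sum_{(\alpha,\alpha')\in E}y_{\alpha\alpha'}(\mathbf e_{\alpha'}-\mathbf e_\alpha).$$
A *tree* is a set of $k-1$ edges that connects $[k]$ when directions are ignored. The map $\partial$ is injective on the vectors supported on a given tree. For $w\in[1,\infty)^E$, define
$$\tau(w)=\max_{\text{trees }T}\prod_{e\in T}w_e,\qquad Z(w)=\{\partial y:\ y\in\mathbb Z^E,\ |y_e|\le w_e\text{ for all }e\}.$$
For $D\in\mathbb Z^k$ with coordinate sum zero, define
$$\Phi(D)=\min\{\tau(1\vee|y|):\ y\in\mathbb Z^E,\ \partial y=D\},$$
where $1\vee|y|$ has entries $\max\{1,|y_e|\}$. In particular, $\Phi(0)=1$.

We need three facts.

*(F1) $|Z(w)|\le C\tau(w)$.*

Let $T$ attain $\tau(w)$. By exchanging edges, every edge on the path in $T$ between the ends of an edge $e'\notin T$ has weight at least $w_{e'}$. Reroute the flow on each such $e'$ along its path. Every element of $Z(w)$ is then $\partial y$ for some $y$ supported on $T$ with $|y_e|\le k^2w_e$. There are at most $(3k^2)^{k-1}\tau(w)$ such vectors.

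*(F2) If $|\sum_{\alpha\in A}D_\alpha|\ge\mu$ for every nonempty proper subset $A\subset[k]$, then $\Phi(D)\ge(\mu/k^2)^{k-1}$.*

If $\partial y=D$, every cut is crossed by an edge with $|y_e|\ge\mu/k^2$. These edges therefore contain a tree.

*(F3) Let $S$ be a sum of independent Bernoulli variables with parameters at most $1-\theta$, where $\theta\in(0,1]$. Then $\Pr[S=x]\le\sqrt{2/(\theta(1\vee x))}$ for every integer $x\ge0$.*

Assume $x\ge1$ and let $V=\operatorname{Var}S$, so that $\theta\,\mathbb ES\le V\le\mathbb ES$. If $\mathbb ES\ge x/2$, Fourier inversion gives
$$\Pr[S=x]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\xi)}\,d\xi\le V^{-1/2}\le\sqrt{2/(\theta x)}.$$
Otherwise, Chebyshev's inequality gives $\Pr[S=x]\le\min\{1,2/x\}\le\sqrt{2/x}$.

**Lemma 5.** *Let $m\in\mathbb Z_{\ge0}^k$ have sum $N$, and fix $b^1,\dots,b^N\in[k]$. Let $\tilde b^1,\dots,\tilde b^N\in[k]$ be independent, with $\Pr[\tilde b^i=b^i]\ge\theta>0$. Put $D=\sum_i\mathbf e_{b^i}-m$ and $\tilde D=\sum_i\mathbf e_{\tilde b^i}-m$. Then*
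$$\mathbb E\big[\Phi(\tilde D)^{-1}\big]\le K\,\Phi(D)^{-1/2},\qquad K=C\theta^{-k/2}(\log_2N)^{2k^2}\ge1.$$

*Proof.* Say that agent $i$ *uses* edge $e$ if $(b^i,\tilde b^i)=e$. Let $F_e$ be the number of users of $e$, so that $\tilde D=D+\partial F$.

Let $W$ be the set of vectors indexed by $E$ whose entries are powers of two in $[1,2N^{k-1}]$. Then $|W|\le C(\log_2N)^{k^2}$. For $u,w\in W$, let $\mathcal E_{u,w}$ be the event that $\tilde D\in Z(w)$ and $u_e/2<1\vee F_e\le u_e$ for all $e$. We claim that
$$\Pr[\mathcal E_{u,w}]\le C\theta^{-k/2}\tau(w)\,\Phi(D)^{-1/2}.\tag{1}$$

Assume the event is nonempty, and put $v_e=\max\{w_e,\sqrt{u_e}\}$. Then $D=\tilde D-\partial F\in Z(w+u)$ and $w_e+u_e\le2v_e^2$. Hence
$$\Phi(D)\le2^{k-1}\tau(v)^2.\tag{2}$$
Let $T$ attain $\tau(v)$. Split it into $T_1=\{e\in T:\sqrt{u_e}>w_e\}$ and $T_2=T\setminus T_1$.

Condition on the set of users of each edge outside $T_1$. Then $\tilde D=D'+\partial x$, where $D'$ is known and $x=(F_e)_{e\in T_1}$. Let $X$ be the set of values of $x$ for which $\mathcal E_{u,w}$ occurs. Because $T$ is a tree, the map
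$$(x,z)\mapsto D'+\partial x+\partial z,\qquad x\in X,\quad z\in\prod_{e\in T_2}\{1,\dots,w_e\},$$
is injective. Its image lies in $Z(2w)$, so (F1) gives
$$|X|\le C\tau(w)\Big/\prod_{e\in T_2}w_e .$$

Now reveal the users of the edges in $T_1$, one edge at a time. At every stage, the agents not yet revealed as users remain independent. Each of them stays put with conditional probability at least $\theta$. By (F3), each $x\in X$ has conditional probability at most $\prod_{e\in T_1}2(\theta u_e)^{-1/2}$. Multiplying by $|X|$ gives
$$\Pr[\mathcal E_{u,w}]\le C\theta^{-k/2}\tau(w)/\tau(v).$$
Together with (2), this proves (1).

Routing along a star shows that $\Phi(\tilde D)\le N^{k-1}$. Every edge belongs to some tree, so a flow $y$ attaining $\Phi(\tilde D)$ has $|y_e|\le N^{k-1}$ for all $e$. Round $1\vee F$ and $1\vee|y|$ up to powers of two. This gives $u,w\in W$ such that $\mathcal E_{u,w}$ occurs and $\tau(w)\le2^{k-1}\Phi(\tilde D)$. Therefore
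$$\Phi(\tilde D)^{-1}\le2^{k-1}\sum_{u,w\in W}\frac{\mathbf 1[\mathcal E_{u,w}]}{\tau(w)}.$$
Take expectations and apply (1). ∎

**Proof of Theorem 2(i).** Let all agents have the same local state in $s$. Let $a$ have action counts $m_\alpha\ge\lfloor N/k\rfloor$. Fix any shared policy of format $\mathbf L$, and take $K$ from Lemma 5 with $\theta=1/(kL)$.

In each round, rank an agent's possible symbols by their current probabilities. Give rank 0 to a most likely symbol, and break ties by a fixed rule. Let $\rho^i_\ell$ be the rank of the symbol that agent $i$ sends in round $\ell$. By induction on the rounds, agents with equal rank strings have equal tags.

Fix a map $f$ from the $L$ possible rank strings to $[k]$. For $0\le\ell\le R$, define
$$b^i_\ell=f(\rho^i_1,\dots,\rho^i_\ell,0,\dots,0),\qquad D^f_\ell=\sum_i\mathbf e_{b^i_\ell}-m,\qquad\phi^f_\ell=\mathbb E\big[\Phi(D^f_\ell)^{-1}\big].$$
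All $b^i_0$ are equal, so (F2) gives $\phi^f_0\le CN^{-(k-1)}=Ck^{-\Lambda}$.

Given the earlier rounds, the $b^i_\ell$ are independent, and $b^i_\ell=b^i_{\ell-1}$ with probability at least $1/L_\ell\ge\theta$. Lemma 5 and Jensen's inequality give $\phi^f_\ell\le K(\phi^f_{\ell-1})^{1/2}$. Iterating,
$$\phi^f_R\le CK^2k^{-2^{-R}\Lambda}.$$

After round $R$, each agent has a most likely action, again with ties broken by a fixed rule. This action is determined by the agent's tag and the board. It therefore equals $\hat f(\rho^i_1,\dots,\rho^i_R)$, where $\hat f$ is one of the $k^L$ maps and depends on the messages. The agent plays this action with probability at least $1/k\ge\theta$.

The pair $(s,a)$ is realized exactly when the final error is zero, and $\Phi(0)=1$. Apply Lemma 5 once more, conditionally on all messages. Then
$$\Pr[(s,a)\text{ is realized}]\le K\,\mathbb E\big[\Phi(D^{\hat f}_R)^{-1/2}\big]\le K\Big(\sum_f\phi^f_R\Big)^{1/2}\le CK^2k^{(L-2^{-R}\Lambda)/2}.$$

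Suppose $2^RL\le(1-\eta)\Lambda$. Since $2^R\le L$, we have $2^R\le\sqrt\Lambda$, and so
$$L-2^{-R}\Lambda\le-\eta2^{-R}\Lambda\le-\eta\sqrt\Lambda.$$
Also $L\le\Lambda$, so $K\le C(\log_2N)^C$. Hence $p_{\mathbf L}(s,a)\le Ce^{-c\sqrt{\ln N}}$. ∎

### C.2 Above the threshold

We analyze the protocol of Section 4. Since $L\ge L_1\ge C$, we may assume that $\sigma$ exceeds any given constant. Below, "with high probability" means with failure probability at most $Ce^{-c\sigma}$. This property survives a union bound over $CL$ events, because $L\le(2\sigma)^{12}$.

**Small classes.** If $n\le k$, the class is resolved unless two tags coincide. If $n>k$, then $m_k\ge2$, so a single colliding pair can be given action $k$. Failure then requires two distinct pairs, possibly overlapping, to collide. Any two given pairs do so with probability $L^{-2}$. The failure probability is thus at most
$$k^2/L+n^4/L^2,\tag{3}$$
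and $n^4\le\sigma^{12}\le L$.

We next show that a large class is resolved with high probability.

**The protocol is well defined.** For $\alpha\in H$,
$$\sum_{j:\,\alpha\in H_j}\lambda_j\le2\sqrt{\sigma m_\alpha}\le2m_\alpha/\sqrt\sigma,$$
so $m_\alpha/2\le\mu_\alpha\le m_\alpha$. The digit groups and spares have total expected size at most
$$2\sqrt{\sigma n}\sum_hg_h+3k\sigma^2\le Cn/\sigma\le m_k/2 .$$
An expected size of at least $m_k/2$ is therefore left for the pools $U'_\alpha$. For $\alpha\in H$, both $U_\alpha$ and $U'_\alpha$ have expected size at least $m_\alpha/(2k)$.

The pools use at most $2k$ first symbols, which leaves at least $(1-2k/L_1)L$ tags. By Lemma 4, the number of tags needed is at most
$$tJ+\sigma^3\le t+(1+\eta/2)2^{-R}\Lambda+L^{1/4}\le t+\frac{1+\eta/2}{1+\eta}L+L^{1/4}.$$
This fits when $L_1$ is sufficiently large.

**Group sizes.** By Chernoff bounds, the following hold with high probability.

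- For $\alpha\in H$, both $U_\alpha$ and $U'_\alpha$ have at least $m_\alpha/(4k)$ members.
- Each digit group $(j,h)$ has size within $\lambda_j/(2t)$ of $\lambda_jg_h$.
- The number of spares lies between $2k\sigma^2$ and $4k\sigma^2$.

Given these events, reveal the spares' tags one at a time. Each repeats an earlier tag with conditional probability at most $4k/\sigma$. The number of repeats is thus dominated by a binomial variable of mean $16k^2\sigma$, and is at most $\sigma^2/2$ with high probability. Each repeat spoils the uniqueness of at most two spares. So at least $k\sigma^2$ spares have unique tags.

**Migration.** By Bernstein's inequality, a binomial variable with mean at most $d$, where $d\ge\sigma$, lies within $\sqrt{\sigma d}$ of its mean except with probability $2e^{-3\sigma/8}$. Fix $\alpha\in H$ and put
$$d_\ell=\sigma(m_\alpha/\sigma)^{2^{-\ell}},\qquad\text{so that}\qquad d_0=m_\alpha,\quad d_\ell=\sqrt{\sigma d_{\ell-1}}\ge\sigma.$$
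We claim that, with high probability, $|\epsilon_\alpha|\le d_\ell$ after each round $\ell$. For $\ell=1$, this is the concentration of $|U_\alpha|$.

Suppose the claim holds before round $\ell$. At most $2d_1$ agents left $U_\alpha$ or $U'_\alpha$ in each earlier round. We have $d_1\le m_\alpha/\sqrt\sigma$ and $R\le\log_2L=O(\log\sigma)$. Each of the two pools therefore still has at least $m_\alpha/(4k)-2Rd_1\ge d_1$ unmoved members.

The number of movers in round $\ell$ is thus binomial, with mean exactly $|\epsilon_\alpha|\le d_{\ell-1}$. The new value of $|\epsilon_\alpha|$ is its distance from that mean, which proves the claim. After round $R\ge1$,
$$|\epsilon_\alpha|\le d_R\le\min\{\lambda_J,\sqrt{\sigma m_\alpha}\}.\tag{4}$$

**Assigning the digit groups.** Assume all the events above. Give each pool agent its provisional action, which is a function of its tag.

Process the scales $j=J-1,\dots,0$ in order. At scale $j$, put $z_\alpha=0$ for $\alpha\notin H_j$, and let $z_\alpha$ be a nearest integer to $-\epsilon_\alpha/\lambda_j$ for $\alpha\in H_j$. Give group $(j,h)$, if it exists, the action $f_z(h)$ when $f_z(h)\in H_j$, and action $k$ otherwise. For $\alpha\in H_j$, update $\epsilon_\alpha$ by adding the number of agents just given action $\alpha$ and subtracting $\bar g\lambda_j$.

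We show by induction that $|\epsilon_\alpha|\le\lambda_{j+1}$ before scale $j$, and $|\epsilon_\alpha|\le\lambda_j$ after it, for all $\alpha\in H$. The induction starts by (4). The bound before scale $j$ gives $|z_\alpha|\le B$, so $f_z$ exists.

- For $\alpha\in H_j$, the update adds $\lambda_jz_\alpha$ plus an error of size at most $\lambda_j/2$. Afterwards, $|\epsilon_\alpha|\le\lambda_j$.
- For $\alpha\in H\setminus H_j$, no scale has changed $\epsilon_\alpha$ so far, because the sets $H_j$ decrease in $j$. By (4), $|\epsilon_\alpha|\le\sqrt{\sigma m_\alpha}<\lambda_j$.

**Assigning the spares.** By the definition of $\mu_\alpha$, each $\alpha\in H$ now has $m_\alpha-\sigma+\epsilon_\alpha\in[m_\alpha-2\sigma,m_\alpha]$ agents. Every other $\alpha<k$ has no agents and needs fewer than $\sigma^2$. The total shortfall is at most $k\sigma^2$.

Fill it with spares that have unique tags, and give all other spares action $k$. The first $k-1$ counts are now exact, and hence so is the last. The class is resolved.

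Each class therefore fails with probability at most $C/L$. There are at most $\kappa$ classes, so a union bound proves Theorem 2(ii). ∎

### C.3 The cost of many small classes

Put $\nu=\min\{|\mathcal X|-1,\lfloor N/2\rfloor\}$, so that $\nu\ge\kappa/3$. Let $s$ have $\nu$ classes of size two, with any remaining agents in one further class. Let $a$ give actions 1 and 2 to the members of each of these pairs.

Let $Y_\ell$ count the pairs whose two tags agree after round $\ell$. Put $\theta_\ell=1/(2L_{\ell+1}\cdots L_R)$. A pair with equal final tags plays the required actions with probability at most $1/2$. Given the messages, the success probability is therefore at most $(1-\theta_R)^{Y_R}$.

In round $\ell$, the members of a pair with equal tags draw from the same distribution. Their tags stay equal with probability at least $1/L_\ell$, independently across pairs given the past. Hence
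$$\mathbb E\big[(1-\theta_\ell)^{Y_\ell}\mid\text{earlier rounds}\big]\le(1-\theta_\ell/L_\ell)^{Y_{\ell-1}}=(1-\theta_{\ell-1})^{Y_{\ell-1}}.$$
Iterating gives $p_{\mathbf L}(s,a)\le(1-\frac1{2L})^\nu\le e^{-\kappa/(6L)}$. This proves Theorem 2(iii). ∎

## Appendix D. Proof of Theorem 3

Put $\beta=\max\{\frac12\log_2\log_2N,\log_2\kappa\}$, and use Theorem 2 with $\eta=1/2$. All constants now depend only on $k$.

### D.1 Upper bound

Choose a constant integer $h$ such that $2^h$ is at least $3k$ and at least the constant in Theorem 2(ii). Take
$$R=\lceil\beta\rceil,\qquad L_1=2^h,\qquad L_2=\dots=L_R=2.$$
Then $2^RL\ge2^{h-1}\log_2N\ge\frac32\Lambda$. Also $\kappa\le L$ and $\log_2N\le L^2$.

On each orbit, choose an optimal joint action as the target, and run the protocol of Section 4. Send the first symbol one bit at a time, drawing each bit from its conditional law. The protocol takes $R+h-1$ one-bit rounds. Afterwards, all agents send fair bits until every class is resolved. Extending tags keeps a resolved class resolved.

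Consider the situation after $j\ge0$ extra rounds.

- In a small class, tags are uniform on $2^jL$ values. By the argument for (3), the class is unresolved with probability at most $(k^2+1)2^{-j}/L$.
- A large class is unresolved only if the protocol failed and two agents sent the same $j$ extra bits. By Appendix C.2, this has probability at most $Ce^{-c\sigma}\min\{1,N^22^{-j}\}$.

Summing over $j$ and over the classes, the expected number of extra rounds is at most
$$\kappa\Big(\frac{2(k^2+1)}L+Ce^{-c\sigma}(2\log_2N+3)\Big)\le C+CL^3e^{-c\sigma}=O(1).$$
The policy stops almost surely and then plays a maximizer of $Q^*(s,\cdot)$. Hence $V^\pi=V^*$, and $b^*\le\beta+O(1)$.

### D.2 Lower bound

Fix $(s,a)$, and take an optimal adaptive shared policy of finite cost for the game $G_{s,a}$ of Appendix A. In state $s$, it must realize $(s,a)$ with probability one. Let $T$ be its number of rounds there.

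Truncate the policy after $b$ rounds, and pad with zeros if it stops earlier. Earlier boards can be recovered from the current board, so this gives a shared policy with the $b$-round format $(2,\dots,2)$. Therefore
$$\Pr[T\le b]\le p_{(2,\dots,2)}(s,a).$$

First take $(s,a)$ from Appendix C.1, and put $b_0=\lfloor\frac12\log_2(\Lambda/2)\rfloor$. Bounded values of $N$ are absorbed in the constant, so assume $N\ge k$ and $b_0\ge0$. Since $4^{b_0}\le\Lambda/2$ and $\Lambda\ge\log_2N$,
$$\mathbb ET\ge b_0\big(1-Ce^{-c\sqrt{\ln N}}\big)\ge\tfrac12\log_2\log_2N-O(1).$$

Next take $(s,a)$ from Appendix C.3. Then
$$\mathbb ET=\sum_{b\ge0}\Pr[T>b]\ge\sum_{b=0}^{\lfloor\log_2\kappa\rfloor}\big(1-e^{-\kappa2^{-b}/6}\big)\ge\log_2\kappa-\sum_{i\ge0}e^{-2^i/6}.$$

Both games are homogeneous MGs on $\mathcal X^N$, so $b^*\ge\beta-O(1)$. ∎
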